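\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\I}{\mathbf{1}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\MD}{\mathcal{D}}
\newcommand{\MF}{\mathcal{F}}
\newcommand{\MG}{\mathcal{G}}
\newcommand{\MH}{\mathcal{H}}
\newcommand{\MS}{\mathcal{S}}

\title{Learning Dynamic Treatment Regimes without\\ Correct Specification or Exhaustive Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backward induction learns a dynamic treatment regime (DTR) quickly, but it can be inconsistent unless the policy class is correctly specified. Simultaneous welfare maximization needs no such condition, but with $T$ stages and policies of VC dimension $v$ it searches over about $n^{vT/2}$ regimes. We show that its statistical guarantee is available at a cost whose exponent does not depend on $T$. Our method estimates the welfare of $O(n^{v/2+\varepsilon})$ regimes and combines them, with weights of both signs, by linear programming. Under doubly robust rate conditions, its regret bound has the same $n^{-1/2}$ leading term as that of simultaneous maximization. The learned regime follows a member of the class for all but a vanishing share of individuals. With known propensity scores, the method runs in polynomial time and comes within a factor $n^{\varepsilon}$ of the minimax regret, uniformly in the horizon. The exponent $v/2$ is optimal among methods based on welfare evaluations, and under the randomized exponential time hypothesis the exceptions cannot be removed.
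\end{abstract}

\section{Introduction}\label{sec:intro}

Job training, schooling, and the care of chronic disease are delivered in stages, and the best choice at one stage depends on what happened before. A dynamic treatment regime (DTR) specifies these choices. For interpretability or fairness it is usually selected from a restricted class $\Pi$, for instance with one shallow tree or one linear eligibility score per stage. The task is to learn, from $n$ trajectories, a DTR whose welfare is nearly the highest in $\Pi$.

\citet{Sak24} analyzes two doubly robust solutions, each with regret of order $n^{-1/2}$. With $L$ candidate policies per stage, backward induction evaluates $TL$ candidates. Its guarantee requires \emph{correct specification}: after the first stage, each class must contain a policy that is best at almost every history. A class chosen for simplicity need not contain one, and then the regret need not vanish. Simultaneous maximization has no such requirement, but it evaluates $L^T$ candidates, each with its own Q-functions. For a class of VC dimension $v$, accuracy $n^{-1/2}$ can require $L\approx n^{v/2}$. The analyst thus appears to face a choice between a strong assumption and a cost of $n^{vT/2}$.

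This paper shows that neither is needed. The reason is a combinatorial fact about products of policy classes. There is a dictionary of about $L$ regimes such that every one of the $L^T$ regimes acts, on a given sample, exactly like a sum and difference of a bounded number of dictionary members (Lemma~\ref{lem:dict}). Welfare is linear in such combinations, and the requirement that a combination describe a valid treatment rule is convex. Linear programming can therefore replace the search.

We obtain three results, none of which assumes correct specification, a Markov property, or anything about the distribution of the states.
\begin{enumerate}
\item For fixed $T$ and observational data, the method evaluates $O(n^{v/2+\varepsilon})$ regimes and runs in time $n^{O(v)}$. Its regret bound has the leading term of simultaneous maximization, constant included. The learned DTR agrees with a member of $\Pi$ for all but a share $n^{-c/T}$ of individuals (Theorem~\ref{thm:main}).
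\item For experimental data with overlap constant $\eta$, the method runs in polynomial time and has regret $O(n^{\varepsilon}\sqrt{\eta^{-T}/n})$, uniformly in $T$. Up to $n^{\varepsilon}$, this is the minimax regret with unlimited computation (Theorem~\ref{thm:long}).
\item Under the randomized exponential time hypothesis, a method that always returns a member of $\Pi$ needs an exponent proportional to $T$, and the share of exceptions in the first result is optimal up to the constant $c$ (Theorem~\ref{thm:eth}). Unconditionally, order $n^{v/2}$ welfare evaluations are necessary (Theorem~\ref{thm:eval}).
\end{enumerate}

These are results on computational complexity. For fixed $T$ the constants are exponential in $T$, and we make no claim about performance at practical sample sizes. The learned DTR may be randomized.

\subsection*{Related Literature}

Single-stage regret bounds that allow misspecification are due to \citet{KT18}, \citet{AW21}, and \citet{ZAW23}. For several stages, simultaneous maximization was proposed by \citet{Zha13} and analyzed by \citet{Sak21,Sak24}. \citet{NBW21} avoid policy-specific nuisance estimation in starting and stopping problems, but still maximize over whole regimes. Surrogate losses were introduced for DTRs by \citet{Zha15}, and \citet{Lah24} show that a large family of concave surrogates is inconsistent. In reinforcement learning, backward policy search \citep{Bag03} can fail without a completeness condition \citep{KLS25}. We know of no earlier method that attains $n^{-1/2}$ regret for general misspecified classes with an exponent independent of $T$.

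Several of our tools are borrowed. Signed combinations of mixed resolutions underlie the sparse grids of \citet{Smo63}. Building a second data structure inside each piece of a first is the idea of multilevel range searching \citep{CSW92,Mat93}. Lemma~\ref{lem:dict} combines these ideas with the packing bound of \citet{Hau95}, and needs neither geometric structure nor independence across stages. The linear parametrization of a sequential strategy is the sequence form of game theory \citep{vS96}. That leaving the hypothesis class can save computation goes back to \citet{PV88}.

In classification, \citet{EGR25} use a small auxiliary sample to generate candidates, as we do. They learn planar polygons and ask whether leaving the class can help. \citet{APS26} and the recent preprint \citet{Sub26} learn compositions of halfspaces in subexponential time, without and with label noise respectively. Our concern is the optimal statistical rate, for arbitrary VC classes and for decisions that affect later states.

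\subsection*{Structure of the Paper}

Section~\ref{sec:setup} states the problem and Section~\ref{sec:method} the method. Section~\ref{sec:stat} gives its guarantees, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:concl} closing remarks. Proofs are in the appendices.

\section{Setup}\label{sec:setup}

\subsection{Dynamic Treatment Framework}

We use the framework of \citet{Rob86} and \citet{Mur03}, in the notation of \citet{Sak24}. At stage $t=1,\ldots,T$, an individual has a state $S_t$ in a standard Borel space, receives a treatment $A_t\in\MA_t$ with $|\MA_t|\le d$, and obtains an outcome $Y_t$. Underlines denote sequences, and $H_t=(\underline A_{t-1},\underline S_t)\in\MH_t$ is the history. For $h\in\MH_T$, we write $h_t$ for its stage-$t$ part. The observed variables are the potential variables $S_t(\underline a_{t-1})$ and $Y_t(\underline a_t)$ evaluated at the observed treatments. The propensity score is $e_t(h_t,a)=P(A_t=a\mid H_t=h_t)$. The data are $n$ i.i.d.\ trajectories.

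\begin{assumption}[Sequential Ignorability]\label{as:ign}
Given $H_t$, the treatment $A_t$ is independent of the potential outcomes of stages $t,\ldots,T$ and the potential states of stages $t+1,\ldots,T$.
\end{assumption}

\begin{assumption}[Bounded Outcomes]\label{as:bdd}
All potential outcomes lie in $[-M/2,M/2]$.
\end{assumption}

\subsection{Dynamic Treatment Choice Problem}

Let $\Pi$ be a class of DTRs $\pi=(\pi_1,\ldots,\pi_T)$, where $\pi_t:\MH_t\to\MA_t$. Put $\MA_t(h_t)=\{\pi_t(h_t):\pi\in\Pi\}$.

\begin{assumption}[Overlap]\label{as:ovl}
For a known $\eta\in(0,1/2]$, we have $e_t(h_t,a)\ge\eta$ whenever $a\in\MA_t(h_t)$.
\end{assumption}

A \emph{randomized DTR} $\sigma$ draws the stage-$t$ treatment from a distribution $\sigma_t(\cdot\mid h_t)$ on $\MA_t(h_t)$. Members of $\Pi$ are special cases. Define its \emph{plan} and the inverse propensity weights by
\[
p_t^\sigma(h_t,a_t)=\prod_{s\le t}\sigma_s(a_s\mid h_s),\qquad
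w_t=\prod_{s\le t}\frac1{\max\{e_s(H_s,A_s),\eta\}}\le\Omega:=\eta^{-T},
\]
with $p_0^\sigma=w_0=1$. A plan written without arguments is evaluated at $(H_t,A_t)$. The welfare $W(\sigma)$ is the expected total outcome under $\sigma$. Under the assumptions above it is identified by the usual weighting formula
\begin{equation}\label{eq:ipw}
W(\sigma)=\sum_{t=1}^T\E[w_t\,p_t^\sigma\,Y_t].
\end{equation}
Conditioning on $H_t$ shows that, for bounded $f$ with $f(h_t,a)=0$ whenever $a\notin\MA_t(h_t)$,
\begin{equation}\label{eq:step}
\E[w_tf(H_t,A_t)]=\E\Big[w_{t-1}\sum_af(H_t,a)\Big].
\end{equation}
In particular, $\E[w_tp_t^\sigma]=1$.

The \emph{regret} is $R(\sigma)=\sup_{\pi\in\Pi}W(\pi)-W(\sigma)$. The \emph{share of exceptions} of $\sigma$ relative to $\pi\in\Pi$ is
\[
X(\sigma,\pi)=1-\E[w_Tp_T^\sigma p_T^\pi].
\]
It is the probability that an individual treated according to $\sigma$ ever receives a treatment other than the one $\pi$ prescribes. Hence $|W(\sigma)-W(\pi)|\le MT\,X(\sigma,\pi)$.

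We describe $\Pi$ through its components. The main case has one component per stage.

\begin{assumption}[Complexity of $\Pi$]\label{as:cplx}
There are classes $\MG_1,\ldots,\MG_m$ of finitely valued functions on $\MH_T$, a map $g\mapsto\pi^g$ from $\MG=\MG_1\times\cdots\times\MG_m$ onto $\Pi$, and constants $B,v\ge1$ such that:
\begin{itemize}
\item[(i)] if $g(h)=g'(h)$, then $\pi_t^g(h_t)=\pi_t^{g'}(h_t)$ for all $t$;
\item[(ii)] for every probability measure on $\MH_T$ and every $u\in(0,1]$, a subset of $\MG_r$ whose members pairwise disagree with probability at least $u$ has at most $(B/u)^v$ elements.
\end{itemize}
\end{assumption}

We write $g$ for $\pi^g$, and we take the classes to be countable to avoid questions of measurability. By (ii), each $\MG_r$ has at most $(BN)^v$ distinct patterns on $N$ histories. Statements about running time suppose that one representative of each pattern can be listed and evaluated in time polynomial in $(BN)^v$. This is the list used by an exhaustive single-stage search, and it is available for trees and linear rules.

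\begin{example}\label{ex:classes}
(a) Let treatments be binary and $\Pi=\Pi_1\times\cdots\times\Pi_T$, with each $\Pi_t$ of VC dimension at most $v$. \citet{Hau95} bounds the sets in (ii) by $e(v+1)(2e/u)^v$. Thus the assumption holds with $m=T$ and $B=4e^2$.

(b) Let each stage use a tree of fixed depth on $p$ covariates. Take one component for each split and one for each leaf. The splits on one covariate are nested, so the assumption holds with $B=\max\{2p,d\}$ and $v=1$, whatever the depth.

(c) Every class satisfying the entropy condition of \citet[Assumption 4.2]{Sak24} is covered, with $m=T$. If the sets $\{\pi_t=a\}$ shatter $k$ points, Hoeffding's inequality shows that a Hamming cover of $\Pi_t$ at radius $1/4$ needs $e^{k/8}$ members. Under that condition these sets therefore form a VC class for each $a$. Covering each such class at radius $u/(2d)$ and taking the product gives (ii).
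\end{example}

\section{Learning the Optimal DTR}\label{sec:method}

Section~\ref{sec:signed} constructs the dictionary and converts signed combinations of its members into DTRs. Section~\ref{sec:lp} chooses the combination from data.

\subsection{Signed Mixtures of DTRs}\label{sec:signed}

A \emph{signed mixture} is a finitely supported function $\lambda:\MG\to\mathbb R$. Its mass is $\sum_g\lambda_g$, and $\delta_g$ denotes a point mass. Set
\[
p_t^\lambda=\sum_g\lambda_gp_t^g,\qquad \overline W(\lambda)=\sum_g\lambda_gW(g).
\]
We say that $\lambda$ \emph{cancels at} $h$ if $\sum_{g:\,g(h)=y}\lambda_g=0$ for every value $y$. Let $\MS(\lambda)$ be the set of histories at which it does not cancel. By Assumption~\ref{as:cplx}(i),
\begin{equation}\label{eq:cancel}
\sum_a|p_t^\lambda(h_t,a)|\le\|\lambda\|_1\,\I\{h\in\MS(\lambda)\}.
\end{equation}
Cancellation is defined in the same way on products of fewer components. A product mixture $\beta\otimes\beta'$ cancels wherever one of its factors does.

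The idea of the dictionary is as follows. Write a first-stage rule as a coarse approximation plus successively finer differences. There are many fine differences, but each affects few individuals. Among those few individuals, the second-stage class has few distinct patterns. Precision spent on one stage is thus saved on all the others.

Fix \emph{design histories} $h^{(1)},\ldots,h^{(N)}\in\MH_T$ and a real number $b>1$. Put
\[
J=\lfloor\log_bN\rfloor,\qquad
\Lambda=\sum_{j\ge0}2^j\binom mj\binom Jj,\qquad
D=\Lambda\,(Bb)^{vm}N^v.
\]
Since $\binom mjx^j\le(1+x)^m$, we have
\begin{equation}\label{eq:Lambda}
\Lambda\le(1+x)^m(1+2/x)^J\qquad\text{for every }x>0.
\end{equation}

We grow a tree of depth $m$. A node at depth $r$ is a triple $(\beta,U,k)$, consisting of a signed mixture $\beta$ on $\MG_1\times\cdots\times\MG_r$, a set $U\subseteq\{1,\ldots,N\}$, and a level $k\in\{0,\ldots,J\}$. The root is $(1,\{1,\ldots,N\},0)$.

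Given a node $(\beta,U,k)$ at depth $r-1$, choose greedily, for each $\ell=k,\ldots,J$, a maximal set $\MF_\ell\subseteq\MG_r$ whose members pairwise disagree at more than $Nb^{-\ell-1}$ of the histories indexed by $U$. For $\ell>k$ and $f\in\MF_\ell$, the \emph{predecessor} $f'$ is a member of $\MF_{\ell-1}$ with the fewest disagreements with $f$ on $U$. The children of the node are
\begin{align*}
&(\beta\otimes\delta_f,\;U,\;k),&&f\in\MF_k,\\
&\big(\beta\otimes(\delta_f-\delta_{f'}),\;\{i\in U:f(h^{(i)})\ne f'(h^{(i)})\},\;\ell\big),&&f\in\MF_\ell,\quad k<\ell\le J.
\end{align*}

The mixture at a leaf of level $0$ is a point mass $\delta_{g^0}$, and we call $g^0$ an \emph{anchor}. At any other leaf the level has increased $j\ge1$ times along the path, and we call $2^{-j}\beta$ a \emph{correction}. Let $\MD_0$ and $\MC$ be the sets of anchors and corrections. The \emph{dictionary} $\MD$ consists of all $g$ that appear in them. For an anchor $g^0$, define
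\[
\Theta(g^0)=\Big\{\delta_{g^0}+\sum_{\alpha\in\MC}\theta_\alpha\alpha:\ \theta_\alpha\ge0,\ \sum_\alpha\theta_\alpha\le\Lambda\Big\}.
\]

\begin{lemma}\label{lem:dict}
Under Assumption~\ref{as:cplx}, the following hold.
\begin{itemize}
\item[(i)] Each of $\MD_0$, $\MC$, and $\MD$ has at most $D$ elements.
\item[(ii)] Each correction has mass zero, is an average of at most $\Lambda$ terms $\pm\delta_g$, and cancels at all but at most $N/b$ design histories.
\item[(iii)] For every $g\in\MG$ there are an anchor $g^0$ and a mixture $\lambda^g\in\Theta(g^0)$ such that $\lambda^g$ is a sum of $\Lambda$ terms $\pm\delta_{g'}$ and $\lambda^g-\delta_g$ cancels at every design history.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:lemmas}.\end{proof}

The class $\MG$ can have order $N^{vm}$ patterns on the design histories. With $b=N^{\varepsilon/m}$, however, $\Lambda$ is bounded and $D=O(N^{v(1+\varepsilon)})$.

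A signed mixture need not describe a treatment rule, because its plan can be negative. We measure this defect by
\[
\nu_t^\lambda(h_t)=\sum_a\big(p_t^\lambda(h_t,a)\big)_-,
\]
where $x_\pm=\max\{\pm x,0\}$. For $\lambda\in\Theta(g^0)$, let $\sigma^\lambda_t(a\mid h_t)$ be proportional to $(p_t^\lambda(h_t,a))_+$. Where all these numbers vanish, let $\sigma^\lambda$ follow $g^0$.

\begin{lemma}\label{lem:round}
Under Assumptions~\ref{as:ign}--\ref{as:cplx}, $\sigma^\lambda$ is a randomized DTR, and for every $t$,
\[
\E\big[w_t|p_t^{\sigma^\lambda}-p_t^\lambda|\big]\le2\sum_{s\le t}\E[w_{s-1}\nu_s^\lambda(H_s)].
\]
Consequently, $W(\sigma^\lambda)\ge\overline W(\lambda)-MT\sum_t\E[w_{t-1}\nu_t^\lambda(H_t)]$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lemmas}.\end{proof}

The last bound is concave in $\lambda$. The method maximizes an estimate of it.

\subsection{Learning the DTR through Linear Programming}\label{sec:lp}

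We use $N\le n/2$ observations as design histories. Let $\Pn$ denote the average over the other $n_1=n-N$ observations, which we divide into $K$ folds of nearly equal size.

For $g\in\MG$, set $q^g_{T+1}=0$ and define recursively
\[
Q_t^g(H_t,A_t)=\E[Y_t+q^g_{t+1}\mid H_t,A_t],\qquad q_t^g=Q_t^g(H_t,\pi_t^g(H_t)).
\]
The augmented inverse probability weighting (AIPW) score is
\begin{equation}\label{eq:score}
\Gamma^g=\sum_{t=1}^T\big\{w_tp_t^gY_t-(w_tp_t^g-w_{t-1}p_{t-1}^g)\,q_t^g\big\}.
\end{equation}
Its feasible version $\widehat\Gamma^g$ uses estimates $\hat e_t$ and $\hat q_t^g$ computed without the observation's own fold, with $\hat q_t^g$ truncated to $[-MT,MT]$. Any estimators may be used, such as fitted Q-evaluation.

With observational data we set $\widehat W(g)=\Pn\widehat\Gamma^g$ and $\omega_t=\Omega$. With known propensity scores we may use the \emph{experimental version}, which sets $\widehat W(g)=\Pn\sum_tw_tp_t^gY_t$ and $\omega_t=w_{t-1}$. In both cases the penalty is
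\[
\psi^\lambda=MT\sum_{t=1}^T\omega_t\,\nu_t^\lambda(H_t).
\]

\begin{algo}[Signed-mixture learning]\label{alg}\leavevmode
\begin{enumerate}
\item Build $\MD_0$, $\MC$, and $\MD$ from the design histories.
\item Compute $\widehat W(g)$ for each $g\in\MD$.
\item For each anchor $g^0$, maximize $\widehat\Phi(\lambda)=\sum_g\lambda_g\widehat W(g)-\Pn\psi^\lambda$ over $\lambda\in\Theta(g^0)$.
\item Let $\hat\lambda$ be the best solution and $\hat\pi\in\Pi$ its anchor. Return $\hat\sigma=\sigma^{\hat\lambda}$ and $\hat\pi$.
\end{enumerate}
\end{algo}

With one slack variable for each negative part, step 3 consists of at most $D$ linear programs, each with at most $D+nTd$ variables. Apart from nuisance estimation, the running time is therefore a polynomial in $(n,D,m,T,d)$ whose degree does not depend on the horizon. As usual, the inputs to the linear programs are taken to be rational numbers of polynomial length.

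\section{Statistical Properties}\label{sec:stat}

We need the nuisance estimates to be accurate only on the dictionary. Below, $\|\cdot\|_2$ is the $L_2(P)$ norm over a new trajectory, with the estimates held fixed.

\begin{assumption}[Nuisance Rates]\label{as:nuis}
With probability at least $1-\kappa_n$, for every fold, every stage $t$, and every $g\in\MD$,
\[
\big\|(\hat e_t-e_t)(H_t,\pi_t^g(H_t))\big\|_2\le r_{e,n},\qquad \|\hat q_t^g-q_t^g\|_2\le r_{q,n}.
\]
\end{assumption}

Define
\[
\Xi_n=\sup_{g,g'\in\MG}\big|(\Pn-P)(\Gamma^g-\Gamma^{g'})\big|.
\]
This is the standard bound on the regret of the infeasible method that knows the nuisance functions and maximizes $\Pn\Gamma^g$ over all of $\Pi$. The next theorem is our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:ign}--\ref{as:cplx} and \ref{as:nuis} hold. Fix $\gamma\in(0,1/4]$, and run Algorithm~\ref{alg} with $N=\lceil n^{1/2+\gamma}\rceil$ and $b=n^{\gamma/m}$. There is a constant $C$, depending only on $(T,m,B,v,d,M,\eta,K,\gamma)$, such that the following hold for $n\ge C$.
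\begin{itemize}
\item[(i)] The algorithm evaluates at most $D\le Cn^{(1/2+2\gamma)v}$ DTRs.
\item[(ii)] We have $\E\,\Xi_n\le Cn^{-1/2}$, and with probability at least $1-\kappa_n-4/n$,
\[
R(\hat\sigma)\le\Xi_n+C\,r_{e,n}r_{q,n}+C\big(r_{e,n}+r_{q,n}+n^{-\gamma/(2m)}\big)\sqrt{\frac{\log n}{n}}.
\]
\item[(iii)] On the same event, $X(\hat\sigma,\hat\pi)\le Cn^{-\gamma/m}$.
\end{itemize}
For the experimental version, Assumption~\ref{as:nuis} is not needed. The conclusions then hold with $r_{e,n}=r_{q,n}=\kappa_n=0$ and with $\sum_tw_tp_t^gY_t$ in place of $\Gamma^g$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

If $\kappa_n\to0$ and both nuisance errors are $O(n^{-1/4})$, the regret is at most $O_p(n^{-1/2})$. If they are $o(n^{-1/4})$, it is at most $\Xi_n+o_p(n^{-1/2})$, so the computational saving costs nothing in the leading term. One rate may be traded against the other, provided that both remain $o(1/\sqrt{\log n})$.

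In the accounting of \citet[Remark 5.2]{Sak24}, the number of evaluations falls from $L^T$ to $O(L^{1+4\gamma})$, where $L=n^{v/2}$. For trees, $O(n^{1/2+2\gamma})$ evaluations suffice at any fixed depth and horizon.

The next theorem lets the horizon grow. In the worst case, learning is possible only when $\eta^{-T}$ is small relative to $n$, and the theorem covers this entire range.

\begin{theorem}\label{thm:long}
Fix $\varepsilon\in(0,1)$ and $(B,v,d,m_0)$. There are constants $b$ and $C$, depending only on these quantities, with the following property. Suppose that Assumptions~\ref{as:ign}--\ref{as:cplx} hold with $m\le m_0T$ and $\eta^{-T}\le n$, and that the propensity scores are known. Then the experimental version of Algorithm~\ref{alg} with $N=\lfloor n/2\rfloor$ runs in time $n^C$ and satisfies
\[
\E R(\hat\sigma)\le CM\,n^{\varepsilon}\sqrt{\eta^{-T}/n}.
\]
Conversely, if treatments are binary and $\Pi$ contains ``always treat'' and ``never treat,'' every method has worst-case expected regret at least $(M/32)\sqrt{\eta^{-T}/n}$.
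\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The bound of \citet{Sak24} for backward induction contains the factor $2^{T-2}\eta^{-(T-1)}$, so it is informative only up to about $T=\log n/(2\log(2/\eta))$. With known propensity scores, Theorem~\ref{thm:long} gives vanishing regret up to $T=(1-3\varepsilon)\log n/\log(1/\eta)$, without correct specification.

\begin{remark}[Policy constraints]
The rule $\hat\sigma_t$ depends only on past treatments and on what members of $\Pi$ recommend at stages $1,\ldots,t$. It never uses a covariate that all these policies exclude. It also chooses only treatments in $\MA_t(h_t)$, so it respects starting and stopping constraints.
\end{remark}

\section{Existing Approaches and Lower Bounds}\label{sec:lower}

Backward induction and simultaneous maximization both return a member of $\Pi$. We first show that no such method can match Theorem~\ref{thm:main}.

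The randomized exponential time hypothesis (rETH) asserts that, for some $c>0$, no bounded-error randomized algorithm solves 3-SAT with $k$ variables in time $O(2^{ck})$. Consider threshold rules $\pi_t=\I\{S_t\le\theta_t\}$ on scalar states, with treatments assigned by fair coins and $M=2$. Here $v=1$ and $m=T$.

\begin{theorem}\label{thm:eth}
Under rETH there is $c_0>0$ such that the following holds for all $T\ge2$, $c\ge1$, and $\beta\in(0,1]$. Suppose that a method runs in time $O(n^c)$ on samples with states in $\{0,\ldots,n\}$ and outcomes in $\{-1,0,1\}$. Suppose that it returns a randomized DTR $\hat\sigma$ and a threshold DTR $\hat\pi$ with
\[
\E R(\hat\sigma)\le O(n^{-\beta}),\qquad \E X(\hat\sigma,\hat\pi)=O(n^{-\beta}),
\]
uniformly in the distribution. Then $c\ge c_0\beta T$. The implicit constants may depend on $T$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

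Taking $\hat\sigma=\hat\pi$ shows that $n^{-1/2}$ regret within $\Pi$ requires an exponent of at least $c_0T/2$. The same holds for mixtures with nonnegative weights, since one can return a randomly drawn component. For a fixed exponent $c$, the share of exceptions cannot decay faster than $n^{-c/(c_0T)}$, which matches Theorem~\ref{thm:main}(iii) up to the constant in the exponent.

We next count evaluations. An \emph{evaluation-based method} knows the distribution of $(H_T,A_T)$. It learns about outcomes only by asking, adaptively, for $W(\pi)$ at members $\pi$ of $\Pi$, and each answer has an arbitrary error of at most $n^{-1/2}$. It may return any randomized DTR. By Lemmas~\ref{lem:basic} and \ref{lem:pen} below, Algorithm~\ref{alg}, tuned as in Theorem~\ref{thm:main}, has regret at most $O(n^{-1/2})$ in this model.

\begin{theorem}\label{thm:eval}
For all integers $v,T\ge1$ and all $B\ge4e^2$, there is a class satisfying Assumption~\ref{as:cplx} with $m=T$ that has the following property. For every $c>0$ and all large $n$, an evaluation-based method with worst-case expected regret below $cn^{-1/2}$ needs at least
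\[
\tfrac18\,\lfloor B^v\rfloor^{T-1}\big(\sqrt n/(4c)\big)^v
\]
evaluations.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

In this model, both the exponent $v/2$ and a constant exponential in $T$ are therefore necessary in Theorem~\ref{thm:main}(i).

\section{Conclusion}\label{sec:concl}

The exponent proportional to $T$ in simultaneous welfare maximization comes from requiring that every individual follow the same member of the class. Once a vanishing share may be treated differently, the same leading regret bound is attainable with an exponent free of the horizon and without correct specification. It remains open whether a deterministic DTR can achieve this for every VC class, and whether the dictionary can be generated adaptively so as to make the method practical.

\appendix
\part*{Appendix}

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:long}}\label{app:main}

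Assumptions~\ref{as:ign}--\ref{as:cplx} are in force throughout. Put
\[
\zeta=\frac4N\Big\{(\Lambda+1)\log\big(3(2BN)^{vm}\big)+\log(4n)\Big\},\qquad
\mu=\frac2b+\zeta,\qquad L_n=\log(2nTdKD^2).
\]
We use Bernstein's inequality in the following form. If $|f|\le c$ and $Pf^2\le s^2$, an average of $k$ independent copies of $f$ is within $2s\sqrt{x/k}+2cx/k$ of $Pf$ with probability at least $1-2e^{-x}$.

The first lemma transfers Lemma~\ref{lem:dict} from the design histories to the population.

\begin{lemma}\label{lem:design}
With probability at least $1-1/n$ over the design histories,
\begin{equation}\label{eq:design}
P(\MS(\lambda^g-\delta_g))\le\zeta\ \text{ for all }g\in\MG,\qquad P(\MS(\alpha))\le\mu\ \text{ for all }\alpha\in\MC.
\end{equation}
\end{lemma}

\begin{proof}
Consider the sets $\MS(\sum_{j=1}^{\Lambda+1}c_j\delta_{g^j})$ with $c_j\in\{-1,0,1\}$ and $g^j\in\MG$. Whether $h$ belongs to such a set depends only on the $c_j$ and the values $g^j(h)$. These sets therefore have at most $G=(3(2BN)^{vm})^{\Lambda+1}$ traces on $2N$ points.

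Let $P_N$ be the empirical distribution of the design histories. The relative Vapnik--Chervonenkis inequality \citep[Theorem 5.1]{BBL05} states that, with probability at least $1-1/n$, every such set $S$ satisfies
\[
P(S)-P_N(S)\le2\sqrt{P(S)\{\log G+\log(4n)\}/N}=\sqrt{P(S)\zeta}.
\]
Hence $P(S)\le2P_N(S)+\zeta$. Now apply Lemma~\ref{lem:dict}(ii) and (iii).
\end{proof}

Write $\Delta(\lambda)=\sum_g\lambda_g\{\widehat W(g)-W(g)\}$, and let $\Psi_n$ be the supremum of $|(\Pn-P)\psi^\lambda|$ over all anchors $g^0$ and all $\lambda\in\Theta(g^0)$.

\begin{lemma}\label{lem:basic}
On the event \eqref{eq:design},
\[
R(\hat\sigma)\le\max_{g,g'\in\MD_0}|\Delta(\delta_g-\delta_{g'})|+2\Lambda\max_{\alpha\in\MC}|\Delta(\alpha)|+2\Psi_n+2MT^2\Omega\Lambda\zeta.
\]
Moreover, $X(\hat\sigma,\hat\pi)\le(2T+1)\Omega\Lambda\mu$.
\end{lemma}

\begin{proof}
Let $\Phi(\lambda)=\overline W(\lambda)-P\psi^\lambda$. Since $\omega_t\ge w_{t-1}$, Lemma~\ref{lem:round} gives $W(\hat\sigma)\ge\Phi(\hat\lambda)$. Fix $g\in\MG$. Because $\widehat\Phi(\hat\lambda)\ge\widehat\Phi(\lambda^g)$,
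\[
W(g)-W(\hat\sigma)\le\{W(g)-\Phi(\lambda^g)\}+(\widehat\Phi-\Phi)(\hat\lambda)-(\widehat\Phi-\Phi)(\lambda^g).
\]
Separating each mixture into its anchor and its corrections bounds the last two terms by the first three terms of the claim.

By \eqref{eq:ipw}, \eqref{eq:cancel}, and \eqref{eq:design}, we have $|W(g)-\overline W(\lambda^g)|\le(MT/2)\Omega(\Lambda+1)\zeta$. The defect $\nu_t^{\lambda^g}$ is at most $\Lambda$, and it vanishes outside $\MS(\lambda^g-\delta_g)$. Thus $P\psi^{\lambda^g}\le MT^2\Omega\Lambda\zeta$. Taking the supremum over $g$ proves the first claim.

For the second, \eqref{eq:cancel} and \eqref{eq:design} give $\E\sum_a|(p_t^{\hat\lambda}-p_t^{\hat\pi})(H_t,a)|\le\Lambda\mu$. As $p_t^{\hat\pi}\ge0$, this also bounds $\E\nu_t^{\hat\lambda}(H_t)$. By the triangle inequality and Lemma~\ref{lem:round},
\[
X(\hat\sigma,\hat\pi)=\E[w_Tp_T^{\hat\pi}(1-p_T^{\hat\sigma})]\le\E[w_T|p_T^{\hat\pi}-p_T^{\hat\sigma}|]\le\Omega\Lambda\mu+2T\Omega\Lambda\mu.\qedhere
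\]
\end{proof}

The penalty vanishes at every anchor, so its sampling error comes from the corrections alone.

\begin{lemma}\label{lem:pen}
Condition on design histories satisfying \eqref{eq:design}. With probability at least $1-1/n$,
\[
\Psi_n\le8MT^2d\Lambda\big(s\sqrt{L_n/n_1}+\Omega L_n/n_1\big),
\]
where $s^2=\Omega^2\mu$. In the experimental version one may take $s^2=\min\{\Omega^2\mu,\Omega\}$.
\end{lemma}

\begin{proof}
Fix an anchor $g^0$, a stage $t$, and a treatment $a$. Put $f_\alpha=\omega_tp_t^\alpha(H_t,a)$. Then $|f_\alpha|\le\Omega$ and $Pf_\alpha^2\le\Omega^2\mu$. If $\omega_t=w_{t-1}$, then also $Pf_\alpha^2\le\Omega\sum_g|\alpha_g|\,\E[w_{t-1}p_{t-1}^g]\le\Omega$. Let
\[
F=\sup_{\lambda\in\Theta(g^0)}\big|(\Pn-P)\,\omega_t\big(p_t^\lambda(H_t,a)\big)_-\big|.
\]
The $i$th summand is $\phi_i(\sum_\alpha\theta_\alpha f_{\alpha,i})$, where $\phi_i(z)=(\omega_{i,t}p_t^{g^0}(H_{i,t},a)+z)_-$ is $1$-Lipschitz and $\phi_i(0)=0$.

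Let $\xi_i$ be independent random signs. For such $\phi_i$ and any convex increasing $\varphi$, the contraction inequality \citep[Theorem 4.12]{LT91} gives $\E\varphi(\frac12\sup_z|\sum_i\xi_i\phi_i(z_i)|)\le\E\varphi(\sup_z|\sum_i\xi_iz_i|)$. Combining it with symmetrization, we obtain, for $0<x\le1/\Omega$,
\[
\E\exp\Big(\frac{xn_1F}{4\Lambda}\Big)\le\E\exp\Big(x\max_\alpha\Big|\sum_i\xi_if_{\alpha,i}\Big|\Big)\le2D\exp(n_1x^2s^2).
\]
The last step uses $e^y\le1+y+y^2$ for $|y|\le1$. Take $x=\min\{\sqrt{L_n/n_1}/s,\,1/\Omega\}$. By Markov's inequality, $F\le8\Lambda(s\sqrt{L_n/n_1}+\Omega L_n/n_1)$ except with probability $2De^{-L_n}$. A union bound over the at most $DTd$ triples $(g^0,t,a)$, followed by summation over $t$ and $a$, completes the proof.
\end{proof}

In the next two lemmas, $C$ denotes constants with the dependence allowed in Theorem~\ref{thm:main}. Put $\Gamma^\lambda=\sum_g\lambda_g\Gamma^g$.

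\begin{lemma}\label{lem:oracle}
For every signed mixture $\lambda$, we have $P\Gamma^\lambda=\overline W(\lambda)$, $|\Gamma^\lambda|\le C\|\lambda\|_1$, and $P(\Gamma^\lambda)^2\le C\|\lambda\|_1^2P(\MS(\lambda))$. Moreover, $\E\,\Xi_n\le Cn^{-1/2}$. The same holds with $\sum_tw_tp_t^\lambda Y_t$ in place of $\Gamma^\lambda$.
\end{lemma}

\begin{proof}
Let $V_t^\lambda=\sum_{s\ge t}w_sp_s^\lambda Y_s$. Since $\E[w_tp_t^g\mid H_t]=w_{t-1}p_{t-1}^g$, backward induction on $t$ gives
\[
\E[V_t^g\mid H_t,A_t]=w_tp_t^gq_t^g,\qquad \E[V_t^g\mid H_t]=w_{t-1}p_{t-1}^gq_t^g.
\]
By linearity,
\begin{equation}\label{eq:linear}
\Gamma^\lambda=V_1^\lambda-\sum_t\big(\E[V_t^\lambda\mid H_t,A_t]-\E[V_t^\lambda\mid H_t]\big).
\end{equation}
By \eqref{eq:cancel}, $|V_t^\lambda|\le C\|\lambda\|_1\I\{H_T\in\MS(\lambda)\}$. The first three claims follow from \eqref{eq:ipw} and Jensen's inequality.

For $\Xi_n$, define the scores by \eqref{eq:linear}, using fixed regular conditional distributions. Let $\rho$ be any distribution of trajectories. Consider the law of $H_T$ under $\rho$, and the $2T$ laws obtained by drawing $H_t$ or $(H_t,A_t)$ from $\rho$ and continuing according to $P$. Let $\rho'$ be the average of these $2T+1$ laws. Jensen's inequality gives
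\[
\|\Gamma^g-\Gamma^{g'}\|_{L_2(\rho)}^2\le C\sum_{r=1}^m\rho'(g_r\ne g_r').
\]
By Assumption~\ref{as:cplx}(ii), the scores have $L_2(\rho)$ covering numbers at most $(C/u^2)^{vm}$ at radius $u\le1$, uniformly in $\rho$. For a bounded class, the expected supremum of $|\Pn-P|$ is at most a constant times $n_1^{-1/2}$ times the uniform entropy integral \citep[Theorem 2.14.1]{VW96}, which is finite here. For $V_1^\lambda$, omit the conditional expectations throughout.
\end{proof}

\begin{lemma}\label{lem:nuis}
Under Assumption~\ref{as:nuis}, with probability at least $1-\kappa_n-1/n$,
\[
\max_{g\in\MD}|\Pn(\widehat\Gamma^g-\Gamma^g)|\le C\big\{r_{e,n}r_{q,n}+(r_{e,n}+r_{q,n})\sqrt{L_n/n}+L_n/n\big\}.
\]
\end{lemma}

\begin{proof}
Fix a fold and condition on all observations outside it. This fixes $\MD$ and that fold's estimates. Suppose that they satisfy the bounds of Assumption~\ref{as:nuis}. Fix $g\in\MD$, suppress it from the notation, and put $\hat u_t=\hat w_tp_t^g$. Rearranging \eqref{eq:score} gives
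\[
\widehat\Gamma=q_1+\sum_t\hat u_t(Y_t+q_{t+1}-q_t)-\sum_t(\hat u_t-\hat u_{t-1})(\hat q_t-q_t).
\]
Here $\E q_1=W(g)$. The $t$th term of the first sum has mean zero given $(H_t,A_t)$. For the second sum,
\[
\E[\hat u_t-\hat u_{t-1}\mid H_t]=\hat u_{t-1}\Big(\frac{e_t}{\max\{\hat e_t,\eta\}}-1\Big)(H_t,\pi_t^g(H_t)),
\]
which is at most $C|\hat e_t-e_t|$ in absolute value. By the Cauchy--Schwarz inequality, $|P(\widehat\Gamma-\Gamma)|\le Cr_{e,n}r_{q,n}$.

The map $x\mapsto1/\max\{x,\eta\}$ is bounded and Lipschitz. Hence $|\widehat\Gamma-\Gamma|\le C$ and $\|\widehat\Gamma-\Gamma\|_2\le C(r_{e,n}+r_{q,n})$. Apply Bernstein's inequality within the fold with $x=L_n$, and take a union bound over $\MD$ and the $K$ folds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $N\le n$, we have $J\le m/\gamma$, and \eqref{eq:Lambda} gives $\Lambda\le2^m3^{m/\gamma}$. Therefore $D\le Cn^{\gamma v}N^v$, which proves (i). It also follows that
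\[
L_n\le C\log n,\qquad \zeta\le Cn^{-1/2-\gamma}\log n,\qquad \mu\le Cn^{-\gamma/m}.
\]
Part (iii) now follows from Lemmas~\ref{lem:design} and \ref{lem:basic}.

Put $\tau_n=n^{-\gamma/(2m)}\sqrt{\log n/n}$, so that $\zeta$ and $L_n/n$ are at most $C\tau_n$. Condition on design histories satisfying \eqref{eq:design}. Lemma~\ref{lem:pen} gives $\Psi_n\le C\tau_n$ with probability at least $1-1/n$. Lemma~\ref{lem:oracle}, Bernstein's inequality, and a union bound give $\max_{\alpha}|(\Pn-P)\Gamma^\alpha|\le C\tau_n$ with the same probability. Finally, for $\lambda$ supported on $\MD$,
\[
|\Delta(\lambda)-(\Pn-P)\Gamma^\lambda|\le\|\lambda\|_1\max_{g\in\MD}|\Pn(\widehat\Gamma^g-\Gamma^g)|,
\]
and Lemma~\ref{lem:nuis} bounds the right side. Substituting these bounds into Lemma~\ref{lem:basic} proves (ii). In the experimental version $\Delta(\lambda)=(\Pn-P)V_1^\lambda$, so Lemma~\ref{lem:nuis} is not used.
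\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
In this proof, constants depend only on $(\varepsilon,B,v,d,m_0)$. Since $\eta\le1/2$, we have $T\le\log_2n$. Choose $x>0$ with $m_0\log_2(1+x)\le\varepsilon/8$, and then $b$ with $\log_b(1+2/x)\le\varepsilon/8$. By \eqref{eq:Lambda}, $\Lambda\le n^{\varepsilon/4}$. Hence $D\le n^{1+v+vm_0\log_2(Bb)}$, which gives the running time. Also $L_n\le C\log n$ and $\zeta\le C\Lambda(\log n)^2/n$.

We have $|V_1^g|\le MT\Omega$. Since $\E(w_tp_t^g)^2\le\Omega\,\E[w_tp_t^g]=\Omega$, we also have $\|V_1^g\|_2\le MT\sqrt\Omega$. Note that $\Omega/n\le\sqrt{\Omega/n}$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,
\[
\max_{g\in\MD}|\Delta(\delta_g)|\le CMT(\log n)\sqrt{\Omega/n}.
\]
Combine this with Lemmas~\ref{lem:design}--\ref{lem:pen}, using $s^2\le\Omega$. With probability at least $1-3/n$,
\[
R(\hat\sigma)\le CMT^2\Lambda^2(\log n)^2\sqrt{\Omega/n}\le CMn^{\varepsilon}\sqrt{\Omega/n}.
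\]
On the remaining event the regret is at most $MT$. This proves the upper bound.

The converse is the standard two-point argument. Treat independently with probability $\eta$ at each stage, and let $y=\sqrt{\Omega/n}/4$. Let the states be constant and the earlier outcomes zero. Under $P_\pm$, let $Y_T\in\{-M/2,M/2\}$ have mean $\pm My/2$ if every treatment equals $1$, and mean zero otherwise.

The Kullback--Leibler divergence between the two samples is at most $3n\eta^Ty^2=3/16$, so their total variation distance is below $1/2$. A DTR that treats at every stage with probability $z$ has regret $(My/2)(1-z)$ under $P_+$ and $(My/2)z$ under $P_-$. The two expected regrets therefore sum to at least $My/4$, and one of them is at least $My/8$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:dict} and \ref{lem:round}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dict}]
We first show that every node $(\beta,U,k)$ satisfies
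\begin{equation}\label{eq:inv}
|U|\le Nb^{-k},\qquad \beta\text{ cancels at }h^{(i)}\text{ for all }i\notin U.
\end{equation}
This holds at the root and passes directly to children of the first kind. Consider a child of the second kind, at level $\ell$. By maximality of $\MF_{\ell-1}$, the functions $f$ and $f'$ disagree at no more than $Nb^{-\ell}$ indices of $U$. The factor $\delta_f-\delta_{f'}$ cancels wherever they agree, and $\beta$ cancels outside $U$. This proves \eqref{eq:inv}.

Part (ii) follows. Indeed, a leaf whose level has increased $j\ge1$ times has level at least $1$, and its mixture has mass zero and is a sum of $2^j\le\Lambda$ signed point masses.

For (i), apply Assumption~\ref{as:cplx}(ii) to the uniform distribution on $U$. By \eqref{eq:inv}, the members of $\MF_\ell$ pairwise disagree with probability greater than $b^{-(\ell-k+1)}$. Thus
\[
|\MF_\ell|\le(Bb^{\ell-k+1})^v.
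\]
This also holds when $U$ is empty, since $\MF_\ell$ is then a singleton.

Call the sequence of levels $\ell_1\le\cdots\le\ell_r$ along the path to a node its \emph{type}, and set $\ell_0=0$. The number of leaves of a given type is at most
\[
\prod_{r=1}^m\big(Bb^{\ell_r-\ell_{r-1}+1}\big)^v=(Bb)^{vm}b^{v\ell_m}\le(Bb)^{vm}N^v.
\]
This telescoping is what removes $m$ from the exponent of $N$. There are $\binom mj\binom Jj$ leaf types with exactly $j$ increases, and each such leaf involves at most $2^j$ members of $\MG$. Summing over types gives (i).

For (iii), write $\beta\sim\beta'$ if $\beta-\beta'$ cancels at every design history. Fix $g$. We claim that one can select one node of each type at depth $r$ so that the sum of their mixtures is $\sim\delta_{(g_1,\ldots,g_r)}$. This is trivial for $r=0$.

Let $(\beta,U,k)$ be a selected node at depth $r-1$. Since $Nb^{-J-1}<1$, maximality gives $f_J\in\MF_J$ that agrees with $g_r$ on all of $U$. For $\ell=J,\ldots,k+1$, let $f_{\ell-1}$ be the predecessor of $f_\ell$. Because $\beta$ cancels outside $U$,
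\[
\beta\otimes\delta_{g_r}\ \sim\ \beta\otimes\delta_{f_J}
=\beta\otimes\delta_{f_k}+\sum_{\ell=k+1}^J\beta\otimes(\delta_{f_\ell}-\delta_{f_{\ell-1}}).
\]
The terms on the right are the mixtures of one child at each level $k,\ldots,J$. Selecting these children and summing over the selected nodes proves the claim at depth $r$.

At depth $m$, the selected leaf of type $(0,\ldots,0)$ gives an anchor. Every other selected leaf is $2^j$ times a correction, and these coefficients sum to $\Lambda-1$. The sum of the selected mixtures is the required $\lambda^g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Write $\sigma=\sigma^\lambda$. If $a\notin\MA_t(h_t)$, then $p_t^\lambda(h_t,a)=0$, so $\sigma$ is a randomized DTR.

Every DTR satisfies $\sum_ap_t(h_t,a)=p_{t-1}(h_{t-1},a_{t-1})$. By linearity so does $\lambda$, with $p_0^\lambda=1$ because $\lambda$ has mass one. Fix $h_t$, suppress it from the notation, and put
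\[
u=\sum_a(p_t^\lambda(a))_+=p_{t-1}^\lambda+\nu_t^\lambda.
\]
Then $(p_t^\lambda(a))_+=u\,\sigma_t(a)$, also when $u=0$, and $p_t^\sigma(a)=p_{t-1}^\sigma\sigma_t(a)$. Therefore
\[
\sum_a|p_t^\sigma(a)-p_t^\lambda(a)|\le|p_{t-1}^\sigma-u|+\nu_t^\lambda\le|p_{t-1}^\sigma-p_{t-1}^\lambda|+2\nu_t^\lambda.
\]
Multiply by $w_{t-1}$, take expectations, and apply \eqref{eq:step}. Induction on $t$ gives the first claim. The second follows from \eqref{eq:ipw} and $|Y_t|\le M/2$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:eth} and \ref{thm:eval}}\label{app:lower}

The first proof is a reduction from the clique problem, in the spirit of the hardness results for boxes of \citet{GKWW12}. Its last step is the standard lower bound for clique \citep[cf.][]{CHKX06}. The second proof follows the pattern of statistical-query lower bounds \citep{Kea98}.

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
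Since $R(\hat\pi)\le R(\hat\sigma)+MT\,X(\hat\sigma,\hat\pi)$, we have $\E R(\hat\pi)=O(n^{-\beta})$.

Take a simple graph on $\{1,\ldots,y\}$ with edge set $E$. Generate an individual by drawing, uniformly and independently, stages $s<t$, vertices $i$ and $j$, and bits $x$ and $x'$. Set $S_s=i+x$ and $S_t=j+x'$, and set the other states to zero. The only nonzero outcome is
\[
Y_T(\underline a_T)=(-1)^{x+x'}a_sa_t\,\I\{ij\in E\}.
\]
For integer $i$, we have $\I\{i\le\theta\}-\I\{i+1\le\theta\}=\I\{i=\lfloor\theta\rfloor\}$. The DTR with thresholds $\theta_1,\ldots,\theta_T$ therefore has welfare
\[
\Big(4y^2\binom T2\Big)^{-1}\,\#\big\{s<t:\lfloor\theta_s\rfloor\lfloor\theta_t\rfloor\in E\big\}.
\]
Run the method on $n=\lceil C_Ty^{2/\beta}\rceil$ simulated individuals, with $C_T$ large enough that $\E R(\hat\pi)\le(12y^2\binom T2)^{-1}$ and $n>y$. By Markov's inequality, $\hat\pi$ is optimal in $\Pi$ with probability at least $2/3$. In that case its rounded thresholds form a $T$-clique whenever one exists. This decides $T$-clique in time $O(y^{2c/\beta})$, up to logarithmic factors.

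By \citet{IPZ01}, rETH implies that, for some $c_1>0$, no bounded-error algorithm decides 3-colorability of $k$-vertex graphs in time $O(2^{c_1k})$. Given such a graph, divide its vertices into $T$ groups of nearly equal size. Form a new graph whose vertices are the proper colorings of the individual groups, and join compatible colorings of different groups. It has $y\le T3^{\lceil k/T\rceil}$ vertices, and it has a $T$-clique exactly when the original graph is 3-colorable. We thus decide colorability in time $3^{2ck/(\beta T)}$ times a polynomial in $k$. Hence $2c\log_23\ge c_1\beta T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
Treatments are binary. The first-stage states are triples $(q,x,y)$ with $q$ prime and $x,y\in\mathbb F_q$. For each prime $q$ and each polynomial $f$ of degree less than $v$ over $\mathbb F_q$, let $\Pi_1$ contain the policy that treats exactly the states $(q,x,f(x))$. Two distinct policies treat at most $v-1$ common states, so $\Pi_1$ has VC dimension at most $v$.

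Put $p=\lfloor B^v\rfloor$. For $t\ge2$, let $S_t\in\{0,1\}^p$, and let $\Pi_t$ consist of the $p$ coordinate functions. The product class satisfies Assumption~\ref{as:cplx}, by Example~\ref{ex:classes}(a) for $t=1$ and by $p\le B^v$ for $t\ge2$.

For large $n$, choose a prime $q>v$ in $[\sqrt n/(4c),\sqrt n/(2c)]$. Let the states be independent and uniform, with this $q$ fixed, and assign treatments by fair coins. Define $\chi_f(q,x,y)=1$ if $y=f(x)$, and $\chi_f(q,x,y)=-1/(q-1)$ otherwise. For each of the $G=q^vp^{T-1}$ DTRs $\pi^*=(f,i_2,\ldots,i_T)$, consider the distribution whose only nonzero outcome is
\[
Y_T(\underline a_T)=a_1\,\chi_f(S_1)\prod_{t\ge2}(-1)^{a_t+S_{t,i_t}}.
\]
Under it, $W(\pi^*)=1/q$. Any other member of $\Pi$ has welfare either zero or $(z-1)/(q(q-1))$, where $z\le v-1$ is the number of points at which its polynomial agrees with $f$. For large $n$, zero is thus a valid answer to every query other than $\pi^*$. Answer all such queries with zero.

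Draw $\pi^*$ uniformly. Since $\chi_f$ averages to zero over $f$ at every state, any fixed randomized DTR has average welfare zero. Moreover, every randomized DTR satisfies $|W|\le\E|\chi_f(S_1)|=2/q$.

Suppose that the method makes at most $G/8$ queries. Fix its random seed, and consider its run when all answers are zero. The actual run coincides with this one unless $\pi^*$ is among its queries, which has probability at most $1/8$. The average welfare of the output is therefore at most $(1/8)(4/q)=1/(2q)$. Its average regret is at least $1/(2q)\ge cn^{-1/2}$, contrary to the hypothesis. Hence more than $G/8$ queries are needed.
\end{proof}

\end{document}
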